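# Signed separations from unsigned enclosures in the presence of outliers

Claude

*Autonomous unpublished manuscript*

**Abstract** Veelaert proved that the Chebyshev separation of two point sets in $\mathbb{R}^d$ becomes an unsigned enclosure problem after a sufficiently large vertical displacement, and that $d+1$ points determine its value. We extend this theorem to separations that may discard $k$ outliers. We give a necessary and sufficient condition and the exact displacement, without assuming general position. The main result is that, for every fixed $d\ge3$, the number of points needed to determine the optimum has worst-case order exactly $k^{d-1}$. Helly's Theorem with tolerance gives $O(k^d)$. For $k<d$ we determine this number up to an absolute constant factor. We also obtain the exact order for Kirchberger's Theorem with tolerance.

**Keywords** Separating hyperplanes · Enclosing hyperplanes · Outliers · Radon partition · Helly's Theorem

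**Mathematics Subject Classification (2020)** 52A35 · 52A37

## 1 Introduction

An optimal separating hyperplane rests on a few support vectors, so one mislabeled point can change it completely. A standard remedy is to let the hyperplane ignore up to $k$ points. In regression the same remedy leads to least median and least quantile fits [9]. The optimum is then harder to certify, because a certificate must exclude every other choice of outliers.

For $k=0$ the situation is described by the main theorem of Veelaert [11, Theorem 7]. Suppose that the data satisfy the Haar condition and that the vertical projections of the two classes have intersecting convex hulls. If the upper class is lowered and the lower class raised far enough, then the tightest enclosure of the displaced points gives the optimal separation. Its height is attained on an elemental subset of $d+1$ points, whose classes project onto a Radon partition. Adams, Farnell and Story [1] studied the corresponding Radon property of maximal margin separations, also without misclassified points.

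How large must such a subset be when $k>0$? Matoušek [7] bounded the number of candidate solutions of a linear program with few violated constraints. The size of a certificate is a Helly-type question. Montejano and Oliveros [8] reduced it to a hypergraph problem of Erdős and Gallai [4], for which a theorem of Tuza [10] gives $O(k^d)$ when $d$ is fixed. Blum, Hanneke, Pabbaraju and Saless [3] studied such certificates for linear classifiers, and obtained upper and lower bounds that agree up to a constant factor in the exponent. To our knowledge the exponent itself was not known. The same question underlies Marcus's problem on minimal positively spanning sets [6, 12].

In this paper we prove Veelaert's theorem for every $k$, with subsets of the smallest possible size $H(d,k)$. The reduction from separation to enclosure extends by an elementary argument. The main contribution is the estimate

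$$
\frac14\binom{d+k}{d-1}\le H(d,k)\le 13\,d\,(k+2)^{d-1}\qquad(d\ge3).
$$

Thus in fixed dimension the hypergraph bound is too large by a factor of order $k$. For the Radon partitions of [11, Theorem 5] it is too large by a factor of order $k^2$. When $k<d$, on the other hand, our lower bound shows that the hypergraph bound for $H(d,k)$ is correct within a factor $12$. For $d=2$ we reduce the upper bound from $O(k^2)$ to $O(k\log k)$, which leaves a logarithmic gap.

Section 2 relates separations and enclosures with outliers. The upper bound is proven in Section 3 and the lower bound in Section 4. Section 5 combines them into the main theorem. Section 6 treats Radon partitions with tolerance.

## 2 Separation and enclosure with outliers

Throughout, $d\ge2$, $k\ge0$ and $t:=k+1$. We use the notation of [11]. For $a\in\mathbb{R}^d$ and $p=(x_1,\ldots,x_d)$ let

$$
f_a(p):=x_d-(a_0+a_1x_1+\cdots+a_{d-1}x_{d-1}),\qquad \pi(p):=(x_1,\ldots,x_{d-1}).
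$$

Let $\{S^+,S^-\}$ be a partition of a finite set $S\subset\mathbb{R}^d$ with more than $k$ points, and put $\sigma_p=\pm1$ for $p\in S^\pm$. Subsets inherit these signs. The Haar condition says that any $d$ points of $S$ have affinely independent projections. We do not assume it.

The separation of a signed set $E$ and the height of an unsigned set $T$ are

$$
\delta(E):=\sup_a\min_{p\in E}\sigma_pf_a(p),\qquad \epsilon(T):=\min_a\max_{q\in T}|f_a(q)|,
$$

with $\delta(\emptyset)=\infty$ and $\epsilon(\emptyset)=0$. Both are values of linear programs, so they are attained when finite. With $k$ outliers they become

$$
\delta_k(E):=\max_{|Z|\le k}\delta(E\setminus Z),\qquad \epsilon_k(T):=\min_{|Z|\le k}\epsilon(T\setminus Z).
$$

For $E\subseteq S$, let $E_\tau$ consist of the displaced points $p-(0,\ldots,0,\sigma_p\tau)$, $p\in E$, counted with multiplicity. We write $T_\tau:=S_\tau$ and $T_\tau^\pm:=(S^\pm)_\tau$.

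The signed height $\epsilon_k(T_\tau^+,T_\tau^-)$ is the infimum of all $\epsilon$ for which some $f_a$ satisfies $f_a\ge-\epsilon$ on $T_\tau^+$ and $f_a\le\epsilon$ on $T_\tau^-$, with at most $k$ exceptions in total. These inequalities say that $\sigma_pf_a(p)\ge\tau-\epsilon$. Hence, for all $\tau$,

$$
\epsilon_k(T_\tau^+,T_\tau^-)=\tau-\delta_k(S). \tag{1}
$$

**Definition 1** Two finite families of points $P,Q$ *overlap with tolerance $k$* if their convex hulls still intersect after the deletion of any $k$ or fewer points in total.

Points with the same projection are counted separately when we apply this definition to $\pi(S^+)$ and $\pi(S^-)$.

**Lemma 1** *The number $\delta_k(S)$ is finite if and only if $\pi(S^+)$ and $\pi(S^-)$ overlap with tolerance $k$.*

*Proof* It suffices to prove the case $k=0$ and apply it to each set $S\setminus Z$. If the projected hulls intersect, there are $p\in\operatorname{conv}S^+$ and $q\in\operatorname{conv}S^-$ with $\pi(p)=\pi(q)$. The difference $f_a(p)-f_a(q)$ does not depend on $a$, and it bounds $2\delta(S)$ from above. If the hulls are disjoint, some affine function is negative on $\pi(S^+)$ and positive on $\pi(S^-)$. Its large multiples show that $\delta(S)=\infty$. □

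When $\delta_k(S)$ is finite, we call $(a,Z)$ an *optimal pair* if $|Z|\le k$ and $\sigma_pf_a(p)\ge\delta_k(S)$ for all $p\in S\setminus Z$. Define

$$
\tau_0:=\frac12\Big(\delta_k(S)+\min_{(a,Z)\text{ optimal}}\ \max_{p\in S\setminus Z}\sigma_pf_a(p)\Big). \tag{2}
$$

The minimum exists, because it is the least value of finitely many feasible linear programs, each bounded below by $\delta_k(S)$.

**Lemma 2** *Let $\delta_k(S)$ be finite. Then $\epsilon_k(T_\tau)\ge\tau-\delta_k(S)$ for all $\tau$, with equality if and only if $\tau\ge\tau_0$.*

*Proof* The height $\epsilon_k(T_\tau)$ is the minimum, over all $a$ and all $|Z|\le k$, of the left side of

$$
\max_{p\in S\setminus Z}|\sigma_pf_a(p)-\tau|\ \ge\ \tau-\min_{p\in S\setminus Z}\sigma_pf_a(p)\ \ge\ \tau-\delta_k(S).
$$

This proves the inequality. The left side equals $\tau-\delta_k(S)$ exactly when

$$
\delta_k(S)\le\sigma_pf_a(p)\le2\tau-\delta_k(S)\qquad(p\in S\setminus Z).
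$$

By (2), such a pair $(a,Z)$ exists if and only if $\tau\ge\tau_0$. □

The proof also shows that for $\tau\ge\tau_0$ every optimal unsigned enclosure, together with its outliers, is an optimal pair for the separation problem. The threshold has a bound that depends on neither the dimension nor the number of points.

**Proposition 1** *Let $\delta:=\delta_k(S)$ be finite, and let the last coordinates of $S$ lie in $[0,R]$. For an optimal pair $(a,Z)$, put $P=\operatorname{conv}\pi(S^+\setminus Z)$ and $Q=\operatorname{conv}\pi(S^-\setminus Z)$. If $\alpha\ge1$ and $Q-P\subseteq\alpha(P-Q)$, then*

$$
\tau_0\le\tfrac12\big(R+\alpha(R-2\delta)\big).
$$

*Equality can occur for every $\alpha\ge1$ and $0<\delta<R/4$.*

*Proof* Write $f_a(p)=x_d-A(\pi(p))$. We have $A\le R-\delta$ on $P$ and $A\ge\delta$ on $Q$. The linear part of $A$ is therefore at most $R-2\delta$ on $P-Q$, and at most $\alpha(R-2\delta)$ on $Q-P$. It follows that $A\ge\delta-\alpha(R-2\delta)$ on $P$ and $A\le R-\delta+\alpha(R-2\delta)$ on $Q$. So $\sigma_pf_a(p)\le R-\delta+\alpha(R-2\delta)$ on $S\setminus Z$, and (2) gives the bound.

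For equality take $d=2$, $k=0$, $\beta=2\delta/(R-2\delta)$, and

$$
S^-=\{(0,0)\},\qquad S^+=\{(-\beta,0),\,(1,R),\,(-\alpha,R)\}.
$$

The point $(0,2\delta)$ lies in the interior of the segment joining the first two points of $S^+$. Hence the separation is at most $\delta$, and only $A(x)=\delta+(R-2\delta)x$ attains this value. The third point of $S^+$ then has residual $R-\delta+\alpha(R-2\delta)$, and $P-Q=[-\alpha,1]$ satisfies the hypothesis. □

## 3 An upper bound on the number of essential constraints

### 3.1 Essential constraints

An inequality $\sigma_pf_a(p)\ge\delta$ defines a closed halfspace in the space of coefficients $a$. We therefore consider finite *systems* of closed halfspaces in $\mathbb{R}^d$, which we call constraints. Repetitions are allowed. Let $V(u)$ denote the set of constraints violated by a point $u$.

**Definition 2** A system is *$k$-infeasible* if $|V(u)|\ge t$ for all $u\in\mathbb{R}^d$. In such a system, a point $u$ is *tight* if $|V(u)|=t$, and a constraint is *essential* if some tight point violates it. We let $H(d,k)$ be the least number such that every $k$-infeasible system in $\mathbb{R}^d$ has a $k$-infeasible subsystem with at most $H(d,k)$ constraints.

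A constraint is essential exactly when its removal destroys $k$-infeasibility. So every $k$-infeasible subsystem contains all essential constraints, and in a minimal $k$-infeasible system every constraint is essential. Consequently, *$H(d,k)$ is the largest number of essential constraints in a $k$-infeasible system.*

Helly's Theorem gives $H(d,0)=d+1$. For general $k$, the Helly theorem with tolerance of [8] and the bound of [10] on the Erdős–Gallai numbers give the following known result.

**Theorem 1** *(Montejano and Oliveros, Tuza) Let a finite family of convex sets in $\mathbb{R}^d$ be given. Suppose that for every subfamily of at most $\binom{d+k+1}{d}+\binom{d+k}{d}$ sets, some point lies in all but at most $k$ of them. Then some point lies in all but at most $k$ sets of the whole family.*

In our notation this implies

$$
H(d,k)\le\binom{d+k+1}{d}+\binom{d+k}{d}=\Big(1+\frac{2(k+1)}d\Big)\binom{d+k}{d-1}. \tag{3}
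$$

The rest of this section does not use Theorem 1.

### 3.2 Tight points with private constraints

Given a collection of tight points, we call a constraint *private* to one of them if that point violates it and the others do not. The next lemma shows that only a small collection can have many private constraints at each of its points. The idea is to move the points onto a small number of lines while changing their violated sets only slightly. Each line can then receive at most two of them.

**Lemma 3** *Let $u_1,\ldots,u_m$ be tight points of a $k$-infeasible system in $\mathbb{R}^d$, each with at least $s\ge1$ private constraints. Put $j=\lceil s/(3d)\rceil$. Then*

$$
m\le2\left(\frac{t+1+(d-1)(j-1)}{j}\right)^{d-1}. \tag{4}
$$

*Proof* Choose a set $P_i$ of exactly $s$ constraints private to $u_i$. We say that a point $v$ is *$\rho$-close to $i$* if

$$
|V(v)\setminus V(u_i)|\le\rho .
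$$

Since $|V(v)|\ge t=|V(u_i)|$, this implies $|V(u_i)\setminus V(v)|\le\rho$ as well. Such a point therefore satisfies

$$
|V(v)\cap P_i|\ge s-\rho,\qquad |V(v)\cap P_l|\le\rho\quad(l\ne i). \tag{5}
$$

For $1\le e\le d$ put $\rho_e=(d-e)(j-1)$. Because $j-1<s/(3d)$, we have $3\rho_e<s$. For an affine subspace $L$ of dimension $e$, count the indices $i$ for which $L$ contains a point that is $\rho_e$-close to $i$. Let $m_e$ be the largest such count. Then $m_e\ge1$ and $m_d=m$.

First we show that $m_1\le2$. Otherwise three collinear points are $\rho_1$-close to three distinct indices. One of them, say the point close to $l$, lies on the closed segment between the other two. Every constraint that it violates is violated by one of the two endpoints. Applying (5) to $P_l$ gives $s-\rho_1\le2\rho_1$, a contradiction.

Now let $e\ge2$. Choose a subspace $L$ attaining $m_e$, with index set $I$ and corresponding points $v_i\in L$, $i\in I$. Fix $l\in I$ and write $o=v_l$. Then

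$$
|V(o)|\le t+\rho_e. \tag{6}
$$

Let $i\in I\setminus\{l\}$. By (5), the set $V(o)\setminus V(v_i)$ contains at least $s-2\rho_e>s/3$ members of $P_l$. In particular it has at least $j$ elements. For each $h\in V(o)\setminus V(v_i)$, the boundary hyperplane $\partial h$ meets the segment from $v_i$ to $o$ in a single point $z_h$. As $o\notin\partial h$, the intersection $L\cap\partial h$ has dimension $e-1$.

Order these constraints by the distance from $v_i$ to $z_h$, breaking ties arbitrarily, and pair the index $i$ with the first $j$ of them. Let $h$ be one of these $j$ constraints. If a constraint $h'$ is violated by $z_h$ but not by $v_i$, then it is violated by $o$, and $z_{h'}$ is strictly nearer to $v_i$ than $z_h$ is. There are at most $j-1$ such constraints. Hence

$$
|V(z_h)\setminus V(u_i)|\le\rho_e+j-1=\rho_{e-1},
$$

so that $L\cap\partial h$ contains a point that is $\rho_{e-1}$-close to $i$.

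We have formed $(m_e-1)j$ pairs $(i,h)$ with $h\in V(o)$, and each $h$ occurs in at most $m_{e-1}$ of them. By (6),

$$
(m_e-1)\,j\le(t+\rho_e)\,m_{e-1}.
$$

Since $m_{e-1}\ge1$ and $\rho_e+j=\rho_{e-1}+1\le\rho_1+1$, we obtain

$$
m_e\le\frac{t+\rho_e+j}{j}\,m_{e-1}\le\frac{t+1+\rho_1}{j}\,m_{e-1}.
$$

Applying this for $e=2,\ldots,d$ proves (4). □

### 3.3 Summation over the private constraints

The case $s=1$ of Lemma 3 alone would give $O(t^d)$ essential constraints, because each tight point violates $t$ of them. To gain a factor $t$ we use all values of $s$, together with the familiar device of repeatedly removing an element of least degree.

**Theorem 2** *We have*

$$
H(d,k)\le13\,d\,(k+2)^{d-1}\quad(d\ge3),\qquad H(2,k)\le16\,(k+2)\big(1+\ln(k+1)\big).
$$

*Proof* In a $k$-infeasible system, choose $M$ tight points whose violated sets together contain all essential constraints. Remove these points one at a time. When $m$ points remain, remove one that has the fewest private constraints with respect to these $m$ points. Call it $u_m$, and let $s_m\le t$ be its number of private constraints. Thus

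$$
s_m=\big|V(u_m)\setminus\big(V(u_1)\cup\cdots\cup V(u_{m-1})\big)\big|,
$$

and the number of essential constraints is

$$
\sum_{m=1}^Ms_m=\sum_{s=1}^t\big|\{m:s_m\ge s\}\big|. \tag{7}
$$

If $s_m\ge s$, then each of $u_1,\ldots,u_m$ has at least $s$ private constraints within this collection, so $m$ satisfies (4). The $s$-th term on the right of (7) is therefore bounded by the right side of (4).

For $j=1$ that bound is $2(t+1)^{d-1}$. For $j\ge2$ we use $(d-1)(j-1)<s/3\le t/3$, and find that it is at most $2\big(4(t+1)/(3j)\big)^{d-1}$. Each value of $j$ arises from at most $3d$ values of $s$. Hence

$$
H(d,k)\le6d\,(t+1)^{d-1}\Big(1+\sum_{j=2}^{t}\Big(\frac4{3j}\Big)^{d-1}\Big).
$$

For $d\ge3$ the last factor is at most $1+\frac{16}9\big(\frac{\pi^2}6-1\big)<\frac{13}6$. For $d=2$ it is at most $1+\frac43\ln t$. □

## 4 Systems with many essential constraints

### 4.1 The construction

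We build a system with one tight point for each way of writing $k$ as an ordered sum of $c$ non-negative integers. To give each of these points a private constraint, we place them in convex position on a slightly exponential grid. Arun and Dillon [2] used such point sets to bound Helly numbers of product sets. The remaining $d-c$ dimensions turn each private constraint into a group of $d-c+1$. This step imitates the extremal hypergraphs for the Erdős–Gallai problem [4, 10].

**Theorem 3** *For $1\le c\le d$ we have $H(d,k)\ge(d-c+1)\binom{k+c-1}{k}$. Consequently,*

$$
H(d,k)\ge\frac14\binom{d+k}{d-1}.
$$

*Proof* Since $H(d,0)=d+1$, we may assume $k\ge1$. Put $e=d-c$. For $\theta>1$ let $b_j=(\theta^j-1)/(\theta-1)$. This sequence is increasing, $b_j\ge j$, and $b_j\to j$ as $\theta\to1$.

For a vector $\nu$ of $c$ non-negative integers, write $|\nu|=\sum_i\nu_i$ and $b_\nu=(b_{\nu_1},\ldots,b_{\nu_c})$. Fix $\theta$ so close to $1$ that

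$$
\sum_ib_{\nu_i}<|\nu|+\tfrac12\qquad\text{whenever }|\nu|\le k. \tag{8}
$$

For $|\nu|=k$ define the affine function

$$
g_\nu(u)=\sum_{i=1}^c\theta^{-\nu_i}(u_i-b_{\nu_i})\qquad(u\in\mathbb{R}^c).
$$

If $|\mu|=|\nu|=k$ and $\mu\ne\nu$, then the numbers $\theta^{\mu_i-\nu_i}$ have product $1$ and are not all equal. The inequality of the arithmetic and geometric means gives

$$
g_\nu(b_\mu)=\frac{\sum_i\theta^{\mu_i-\nu_i}-c}{\theta-1}>0 .
$$

Choose $\eta>0$ such that all these values are at least $(e+1)\eta$.

We identify $\mathbb{R}^d$ with the space of pairs $(u,w)$, where $u\in\mathbb{R}^c$ and $w=(w_0,\ldots,w_e)$ has sum zero. The system has three kinds of constraints:

1. $u_i\le b_j$, for $1\le i\le c$ and $0\le j\le k$.
2. $u_1+\cdots+u_c\ge j-\frac12$, for $1\le j\le k$, where the constraint with $j=k$ is taken twice.
3. $g_\nu(u)+w_l\ge\eta$, for $|\nu|=k$ and $0\le l\le e$.

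Suppose that $(u,w)$ violates at most $k$ constraints. Let $\nu_i$ be the number of violated constraints of the first kind that involve $u_i$. Then $|\nu|\le k$ and $u_i\le b_{\nu_i}$ for all $i$. If $|\nu|<k$, then by (8) the point violates at least $k-|\nu|+1$ constraints of the second kind. If $|\nu|=k$, then $g_\nu(u)\le0$ and some $w_l\le0$, so it violates a constraint of the third kind. In both cases there are at least $k+1$ violations. This contradiction shows that the system is $k$-infeasible.

Next fix $\nu$ with $|\nu|=k$, and fix $l$. Take $u=b_\nu$, $w_l=-e\eta$, and $w_{l'}=\eta$ for $l'\ne l$. This point violates exactly $k$ constraints of the first kind and none of the second kind. By the choice of $\eta$, the only constraint of the third kind that it violates is the one indexed by $(\nu,l)$. The point is therefore tight, and all $(e+1)\binom{k+c-1}{k}$ constraints of the third kind are essential.

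For the last assertion put $n_i=\binom{k+d-i}{k}$ for $1\le i\le d$, and $n_i=0$ for $i>d$. We have shown that $H(d,k)\ge i\,n_i$ for all $i$. Let $r$ be the largest index with $n_r\ge n_1/2$. The ratios $n_{i+1}/n_i=(d-i)/(k+d-i)$ decrease for $1\le i\le d$. Thus $n_{r+1}<n_1/2$ implies $n_{i+r}\le n_i/2$ for all $i$, and

$$
\binom{d+k}{d-1}=\sum_in_i\le2r\,n_1\le4r\,n_r\le4H(d,k).\qquad\square
$$

### 4.2 General position

The system above has parallel and repeated constraints. The next lemma shows that such degeneracies do not affect $H(d,k)$.

**Lemma 4** *There is a $k$-infeasible system of affine inequalities $g_i(a)\ge0$ in $\mathbb{R}^d$ with the following properties.*

*(a) It has $H(d,k)$ essential constraints, each violated by a tight point that satisfies all but $t$ of the inequalities strictly.*

*(b) The linear parts of any $d$ of the $g_i$ are linearly independent, and in every $g_i$ the coefficient of $a_0$ is non-zero.*

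*(c) After the deletion of any $k$ constraints, there remain $d+1$ that define a $d$-simplex.*

*Proof* Start with a system that has $H(d,k)$ essential constraints. For each of them choose a tight point that violates it, and call this point its witness.

For every set $Z$ of at most $k$ indices, the value $\max_a\min_{i\notin Z}g_i(a)$ is attained and negative. We can therefore add a small positive constant to all $g_i$ and keep the system $k$-infeasible. Every inequality that a witness originally satisfied is now strict there. Next take a simplex that contains all witnesses in its interior, and add $t$ copies of each of its $d+1$ defining inequalities.

Under a sufficiently small perturbation of all coefficients, any choice of one copy of each simplex inequality still defines a simplex, and these simplices lie in a fixed bounded set. This gives (c).

The perturbed system is also $k$-infeasible. Otherwise there would be perturbations tending to zero, each with a point that violates at most $k$ constraints. These points lie in the bounded set just mentioned. A subsequence with a constant violated set converges, and its limit violates at most $k$ unperturbed constraints, which is impossible.

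A small perturbation preserves the strict inequalities at the witnesses. Each witness must violate at least $t$ constraints, so it violates exactly its original $t$. This gives (a). Finally, (b) holds for a generic perturbation. □

## 5 Signed separations from unsigned enclosures

We can now state the main result.

**Theorem 4** *Let $d\ge2$ and $k\ge0$, and let $\{S^+,S^-\}$ be a partition of a finite set $S\subset\mathbb{R}^d$ with more than $k$ points.*

*(a) If $\pi(S^+)$ and $\pi(S^-)$ overlap with tolerance $k$, then*

$$
\max_{E\subseteq S,\ |E|\le H(d,k)}\epsilon_k(E_\tau)=\epsilon_k(T_\tau)=\epsilon_k(T_\tau^+,T_\tau^-)=\tau-\delta_k(S) \tag{9}
$$

*holds if and only if $\tau\ge\tau_0$, where $\tau_0$ is given by (2). One subset $E$ attains the maximum for all these $\tau$, and its projected classes overlap with tolerance $k$. If $\pi(S^+)$ and $\pi(S^-)$ do not overlap with tolerance $k$, then (9) holds for no $\tau$.*

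*(b) The number $H(d,k)$ in (9) cannot be replaced by a smaller one, even for arbitrarily large $\tau$ and for linearly separable data that satisfy the Haar condition.*

*(c) For $d\ge3$,*

$$
\frac14\binom{d+k}{d-1}\le H(d,k)\le13\,d\,(k+2)^{d-1}.
$$

*In particular $H(d,k)=\Theta(k^{d-1})$ for fixed $d\ge3$. For $d=2$ we have $k+1\le H(2,k)\le16(k+2)(1+\ln(k+1))$. For all $k<d$, the ratio $H(d,k)/\binom{d+k}{d-1}$ lies between $1/4$ and $3$.*

*Proof* (a) Without the overlap, Lemma 1 gives $\delta_k(S)=\infty$, and (9) fails because $\epsilon_k(T_\tau)\ge0$. So assume the overlap. By (1) and Lemma 2, the last two equalities in (9) hold exactly when $\tau\ge\tau_0$.

For every $\delta'>\delta_k(S)$, the system

$$
\sigma_pf_a(p)\ge\delta'\qquad(p\in S)
$$

is $k$-infeasible. Hence some $E\subseteq S$ with $|E|\le H(d,k)$ has $\delta_k(E)\le\delta'$. There are finitely many subsets, so one of them satisfies $\delta_k(E)\le\delta_k(S)$. The opposite inequality holds for every subset. Thus $\delta_k(E)=\delta_k(S)$, and by Lemma 1 the projected classes of $E$ overlap with tolerance $k$.

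For $\tau\ge\tau_0$, Lemma 2 applied to $E$ and to $S$ gives

$$
\epsilon_k(E_\tau)\ge\tau-\delta_k(E)=\tau-\delta_k(S)=\epsilon_k(T_\tau).
$$

No subset of $T_\tau$ has a larger value of $\epsilon_k$ than $T_\tau$ itself. This proves the first equality in (9).

(b) Take the system of Lemma 4, and divide each inequality by the absolute value of its coefficient of $a_0$. It then has the form $\sigma_pf_a(p)\ge0$ for a point $p\in\mathbb{R}^d$ and a sign $\sigma_p$. By Lemma 4(b), these points are distinct and form a set $S$ that satisfies the Haar condition. Since the system is $k$-infeasible, $\delta_k(S)<0$. In particular, the projected classes overlap with tolerance $k$.

A subset $E$ with fewer than $H(d,k)$ points omits an essential constraint. Hence there is an $a$ with $\sigma_pf_a(p)\ge0$ for all but at most $k$ points of $E$. For large $\tau$ these points satisfy $|\sigma_pf_a(p)-\tau|\le\tau$. It follows that

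$$
\epsilon_k(E_\tau)\le\tau<\tau-\delta_k(S)
$$

for all such $E$ and all sufficiently large $\tau$. Finally, raising $S^+$ and lowering $S^-$ by a large constant makes the classes linearly separable. This preserves the projections and merely translates the parameter $\tau$.

(c) Combine Theorems 2 and 3. The upper bound for $k<d$ follows from (3). □

For $k=0$ we have $H(d,0)=d+1$. Under the Haar condition every smaller subset extends to an elemental subset, so (9) contains Theorem 7 of [11].

The first equality in (9) is a minimax property for least quantile fits, and it holds for every finite set $T$. Indeed, let $0\le\epsilon<\epsilon_k(T)$. For each $q\in T$, at most one of the inequalities $f_a(q)\le\epsilon$ and $f_a(q)\ge-\epsilon$ can fail. These inequalities therefore form a $k$-infeasible system. A $k$-infeasible subsystem of size at most $H(d,k)$ involves a set $E$ of at most $H(d,k)$ points with $\epsilon_k(E)>\epsilon$. Now let $\epsilon$ tend to $\epsilon_k(T)$.

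## 6 Radon partitions with tolerance

The proof in [11] rests on its Theorem 5, which is a form of Kirchberger's Theorem [5]: if two finite sets in $\mathbb{R}^d$ have intersecting convex hulls, then so do two subsets with at most $d+2$ points in total.

Let $K(d,k)$ be the least number such that any finite sets $P,Q\subset\mathbb{R}^d$ that overlap with tolerance $k$ have subsets $P',Q'$ that overlap with tolerance $k$ and satisfy $|P'|+|Q'|\le K(d,k)$. The method of [8, 10] starts here from the number $d+2$, and gives $K(d,k)=O(k^{d+1})$.

**Theorem 5** *We have $H(d,k)\le K(d,k)\le2H(d,k)$. In particular, $K(d,k)=\Theta(k^{d-1})$ for fixed $d\ge3$.*

*Proof* Put $v_p=(1,p)$ for $p\in P$ and $v_p=-(1,p)$ for $p\in Q$. By strict separation of disjoint polytopes, $P$ and $Q$ overlap with tolerance $k$ if and only if

$$
\big|\{p:\langle u,v_p\rangle\le0\}\big|\ge t\qquad\text{for every }u\in\mathbb{R}^{d+1}. \tag{10}
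$$

For the upper bound, let $P,Q$ be minimal with this property. There are more than $t$ vectors, as one sees by taking $u=v_p$ in (10). By minimality, for each $p$ there is a vector $u_p$ with exactly $t$ non-positive products, one of which is $\langle u_p,v_p\rangle$. In particular $u_p\ne0$.

Choose a linear functional $\lambda$ that vanishes at no $u_p$ and is proportional to no $\langle\cdot,v_p\rangle$. Rescale each $u_p$ by a positive factor so that $\lambda(u_p)=\pm1$. For $\eta>0$, the inequalities $\langle u,v_p\rangle\ge\eta$ form a $k$-infeasible system on each of the two $d$-dimensional affine spaces $\lambda=1$ and $\lambda=-1$. If $\eta$ is small, each $u_p$ is tight in its system. Every $p$ is therefore essential in at least one of the two systems, and $|P|+|Q|\le2H(d,k)$.

For the lower bound, write the functions of Lemma 4 as $g_i(a)=\langle(1,a),v_i\rangle$. Suppose that $u=(u_0,u')$ has a positive product with all but at most $k$ of the $v_i$. By Lemma 4(c), these include $d+1$ vectors whose inequalities define a simplex. The vector $(1,0,\ldots,0)$ is a positive combination of them, so $u_0>0$. But then $u'/u_0$ violates at most $k$ constraints, a contradiction. Hence the $v_i$ satisfy (10).

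By Lemma 4(a), every subfamily that satisfies (10) contains all $H(d,k)$ vectors of essential constraints. After a generic linear change of coordinates and positive rescalings, the $v_i$ take the form $\pm(1,p)$. The points $p$ are distinct by Lemma 4(b), and they give the required sets $P$ and $Q$. □

A family of vectors in $\mathbb{R}^{d+1}$ is *positively $t$-spanning* if every open linear halfspace contains at least $t$ of them. Marcus [6] conjectured that a minimal such family has at most $2t(d+1)$ members. Wotzlaw and Ziegler [12] gave a counterexample with $t=2$ in dimension $12$.

The proof above shows that the largest size of a minimal family also lies between $H(d,k)$ and $2H(d,k)$. For the upper bound, use the constraints $\langle u,v\rangle\le0$ on the spaces $\lambda=\pm1$. For the lower bound, use the vectors $-v_i$. The $d+1$ vectors of a simplex form a basis, so a non-zero $u$ with non-negative products against them still has $u_0>0$. Thus in each fixed dimension $r\ge4$ the answer to Marcus's problem has order $t^{r-2}$.

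## 7 Conclusion

A Chebyshev separation with $k$ outliers is given by an unsigned enclosure precisely when the projected classes overlap with tolerance $k$ and the displacement reaches the threshold (2). In every fixed dimension $d\ge3$, the subsets that replace the elemental subsets have worst-case size of order $k^{d-1}$.

Our bounds leave two gaps. For $d=2$ we do not know whether the factor $\log k$ is needed. When $d$ and $k/d$ both grow, we do not know whether $H(d,k)$ stays within an absolute constant factor of $\binom{d+k}{d-1}$. It would also be interesting to find the corresponding order for Euclidean maximal margin separations. There the normalized coefficient vectors lie on a curved surface, and the reduction to lines in Lemma 3 does not apply directly.
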